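# Sign invariance and exact bounds for eigenvectors of symmetric interval matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the eigenvectors of symmetric $n\times n$ matrices whose entries range over given rational intervals. Deif's formula for the eigenvalue sets of such a family applies when no eigenvector of any member has a zero entry. We prove that deciding this hypothesis is complete for the universal theory of the reals. We decide it in time $2^{O(n\log n)}$, up to a polynomial in the input size, and show that the order of the exponent is optimal under the Exponential Time Hypothesis (ETH). Both lower bounds hold for positive definite families with pairwise disjoint eigenvalue sets. The same complexity bounds hold for checking exact bounds on the solutions of symmetric interval linear systems, even close to the identity matrix. In contrast, the set of all eigenvalues can be computed exactly in time $2^{O(n)}$, up to a polynomial factor, with no hypothesis.

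**Key-words:** symmetric interval matrix, eigenvector, sign invariance, symmetric solution set, computational complexity

## 1 Introduction

When the entries of a symmetric matrix are known only up to intervals, both its eigenvalues and its eigenvectors become uncertain. The eigenvectors describe vibration modes and principal components. They also control the eigenvalues, since their signs determine in which direction an eigenvalue moves when an entry changes. We ask what it takes to determine these signs, and the ranges of the entries, exactly.

The question goes back to Deif [6], who described the eigenvalue sets by $2n$ explicit matrices, assuming that the eigenvectors keep their sign patterns. Deif & Rohn [7] studied conditions that guarantee this assumption. Hladík et al. [12] pointed out that it is difficult to verify, and used the absence of zero entries as a sufficient condition for the exactness of vertex enumeration. For tridiagonal matrices, Hladík [11] proposed a test that inspects about $1.618^n$ index sets. Outer enclosures of eigenvectors were given by Castelli & Lessard [5] and by Hartman et al. [8].

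The known exact results on eigenvalues are combinatorial. Hertz [9] obtained each of the two extreme endpoints from $2^{n-1}$ vertex matrices. Hladík et al. [12] showed that every boundary point of the eigenvalue set comes from one of $O(3^n)$ vertex matrices of principal submatrices. One might expect a similar enumeration to work for eigenvectors, at least when the eigenvalue sets are disjoint.

Linear systems raise the same issue. For a regular interval matrix without the symmetry constraint, the exact bounds on the solutions are NP-hard to compute [23], but they are determined by $2^n$ extremal solutions [21]. Neumaier [18, p. 95] noted the lack of methods for the symmetric case. That case was then studied by Jansson [15], Alefeld & Mayer [3], Alefeld et al. [2] and Hladík [10], who gave enclosures and descriptions by quadratic inequalities. See [13] for a survey of complexity results.

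We show that, under ETH, no enumeration of $2^{O(n)}$ polynomial-time cases can solve either problem. The correct order of the exponent is $n\log n$. Moreover, both decision problems are as hard as deciding that an arbitrary system of polynomial equations has no real solution. The set of all eigenvalues, on the other hand, needs only the exponent $O(n)$. So, under ETH, verifying Deif's hypothesis is harder than computing that set without it. The lower bounds concern exact answers, and the hard instances contain numbers with polynomially many bits.

Section 2 fixes the notation and Section 3 states the results. Section 4 gives the algorithms and Section 5 proves the lower bounds. Section 6 contains two examples, and Section 7 concludes.

## 2 Basic definitions and theoretical background

Let $\underline A\le\overline A$ be symmetric rational matrices of order $n\ge 2$. They define the *symmetric interval matrix*
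$$\mathbf A^S:=\{A=A^T;\ \underline A\le A\le\overline A\},$$
with midpoint $A_c:=\frac12(\underline A+\overline A)$ and radius $A_\Delta:=\frac12(\overline A-\underline A)$. The range of the $i$th eigenvalue over $\mathbf A^S$ is a compact interval, the $i$th *eigenvalue set*. The union of these sets is $\Lambda(\mathbf A^S)$. For a rational interval vector $\mathbf b$, the *symmetric solution set* is
$$\{x;\ Ax\in\mathbf b\text{ for some }A\in\mathbf A^S\}.$$

We call $\mathbf A^S$ *sign invariant* if no eigenvector of any $A\in\mathbf A^S$ has a zero entry. Then all eigenvalues are simple and each eigenvector has a constant sign pattern $\pm z$. By [6], the endpoints of the corresponding eigenvalue set are attained at $A_c\pm\operatorname{diag}(z)A_\Delta\operatorname{diag}(z)$.

We call $\mathbf A^S$ *separated* if the $n$ intervals of radius $\|A_\Delta\|$ centred at the eigenvalues of $A_c$ are pairwise disjoint. These intervals contain the eigenvalue sets, by Weyl's inequality.

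| Symbol | Meaning |
|---|---|
| $\Vert\cdot\Vert$ | the Euclidean norm of a vector, or the spectral norm of a matrix |
| $\Vert\cdot\Vert_F$ | the Frobenius norm |
| $X\oplus Y$ | the block diagonal matrix with blocks $X$ and $Y$ |
| $(x,y)$ | the column vector obtained by stacking $x$ and $y$ |
| $L$ | the bit size of the input |

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to real solvability of systems of integer polynomial equations and inequalities [25]. It contains NP. The complements of these problems form the class $\forall\mathbb R$. ETH states that 3-SAT with $N$ variables cannot be solved in time $2^{\epsilon N}$ for some $\epsilon>0$. We use four known results.

**(R1)** It is $\exists\mathbb R$-complete to decide whether integer polynomials of degree at most two have a common zero in the unit ball [24]. Homogenize them with a variable $z_0$, and add the equation $\|z\|^2+z'^2=z_0^2$ with a further variable $z'$. It follows that the problem QUAD, *do given integer quadratic forms have a common nonzero real zero?*, is $\exists\mathbb R$-complete.

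**(R2)** Under ETH, SUBSET SUM with $N$ items cannot be solved in time $2^{o(N)}L^{O(1)}$. This follows from the sparsification lemma [14] and the textbook reduction from 3-SAT.

**(R3)** Let an integer polynomial in $d\ge2$ variables have degree at most four and coefficients of modulus at most $H$, where $H\ge 2d+2$. If its minimum on the unit sphere is positive, then it is at least $(2^{4-d/2}H4^d)^{-d8^d}$ [16, Theorem 1].

**(R4)** Given $s$ integer polynomials of degree at most $d$ in $k$ variables, one can list all their realizable sign vectors in time $(sd)^{O(k)}L^{O(1)}$. Within the same bound, one can project a set defined by sign conditions on them onto a coordinate axis. The result is a finite union of intervals with real algebraic or infinite endpoints [4, Chapters 13 and 14].

## 3 Main theorem

**Theorem 1.** *Consider rational symmetric interval matrices of order $n$.*

*(a) Sign invariance can be decided in time $2^{O(n\log n)}L^{O(1)}$. Within the same bound, one can compute exactly the range of a given entry over all unit eigenvectors whose eigenvalues lie in a given rational interval.*

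*(b) Deciding sign invariance is $\forall\mathbb R$-complete.*

*(c) Under ETH, sign invariance cannot be decided in time $2^{o(n\log n)}L^{O(1)}$.*

*The lower bounds (b) and (c) hold even for inputs with all of the following properties.*

- *The matrix $\mathbf A^S$ is separated and all its members are positive definite.*
- *The only eigenvector entry that can vanish is entry $n-1$ of the eigenvector of the smallest eigenvalue.*
- *When this eigenvector is normalized to have last entry $1$, its entry $n-1$ is either positive throughout $\mathbf A^S$ or takes both positive and negative values.*

By the last property, the lower bounds do not depend on how the definition of sign invariance treats zero entries. The same constructions apply to linear systems.

**Theorem 2.** *(a) The projections of the symmetric solution set onto the coordinate axes, and hence its interval hull, can be computed exactly in time $2^{O(n\log n)}L^{O(1)}$.*

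*(b) Deciding whether $(A^{-1})_{n-1,n}\ge0$ for all $A\in\mathbf A^S$ is $\forall\mathbb R$-complete. Under ETH it cannot be done in time $2^{o(n\log n)}L^{O(1)}$. For every fixed $\nu\in(0,1)$, both statements hold even if $\|A-I\|\le\nu$ for all $A\in\mathbf A^S$.*

Part (b) is the problem of checking a single bound on the symmetric solution set, with the last coordinate vector as the right-hand side.

For comparison we record a consequence of the boundary theorem of [12]. It needs no assumption on the gaps between the eigenvalue sets.

**Proposition 1.** *Deciding whether a rational number belongs to $\Lambda(\mathbf A^S)$ is in NP. The set $\Lambda(\mathbf A^S)$ can be computed exactly in time $2^{O(n)}L^{O(1)}$.*

The membership problem is NP-hard by Rohn [22], so it is NP-complete.

## 4 Exact algorithms

### 4.1 Eigenvectors and solutions

Treating all matrix entries as unknowns in (R4) gives an exponent that is at least quadratic in $n$. The next lemma replaces these unknowns by a single vector.

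For a symmetric matrix $X$, let $\pi(X)$ be the nearest member of $\mathbf A^S$ in the Frobenius norm. Its entries are
$$\pi(X)_{ij}=\min\{\overline a_{ij},\max\{\underline a_{ij},X_{ij}\}\}.$$

**Lemma 1.** *For every $A\in\mathbf A^S$ and $x\in\mathbb R^n$ there is $z\in\mathbb R^n$ such that $\pi(xz^T+zx^T)\,x=Ax$.*

*Proof.* Let $X^*$ minimize $\frac12\|X\|_F^2$ subject to $X\in\mathbf A^S$ and $Xx=Ax$. This convex program is feasible and has only linear constraints, so Lagrange multipliers exist. Hence, for some $z$, the matrix $X^*$ minimizes $\frac12\|X\|_F^2-2z^TXx$ over $\mathbf A^S$. On symmetric matrices this function differs from $\frac12\|X-xz^T-zx^T\|_F^2$ by a constant. Thus $X^*=\pi(xz^T+zx^T)$. ∎

*Proof of Theorems 1(a) and 2(a).* By (R4), we list the realizable sign vectors of the $n(n+1)$ polynomials
$$x_iz_j+x_jz_i-\underline a_{ij},\qquad x_iz_j+x_jz_i-\overline a_{ij},\qquad i\le j,$$
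in the $2n$ variables $x,z$. There are $2^{O(n\log n)}$ of them. On the cell defined by one sign vector, each entry of $X:=\pi(xz^T+zx^T)$ is a known polynomial of degree at most two.

To the conditions defining each cell we add one of the following.

- For sign invariance: $Xx=\lambda x$, $\|x\|^2=1$ and $x_j=0$, for each $j$ in turn.
- For eigenvector ranges: $Xx=\lambda x$, $\|x\|^2=1$ and the given bounds on $\lambda$.
- For linear systems: $Xx\in\mathbf b$.

Each resulting system has $O(n^2)$ conditions of degree at most three in at most $2n+1$ variables. We decide or project it by (R4), and take the union over the cells. Every point found is an eigenvector or a solution, because $X\in\mathbf A^S$. None is missed, by Lemma 1. ∎

### 4.2 Eigenvalues

*Proof of Proposition 1.* We claim that $\lambda\in\Lambda(\mathbf A^S)$ if and only if there are $z\in\{-1,0,1\}^n$, $t\in[-1,1]$ and $x\in\mathbb R^n$ such that, with $w:=A_\Delta\operatorname{diag}(z)x$,
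$$
z^Tx=1,\qquad
\begin{cases}
z_ix_i\ge0,\quad (A_cx)_i+tz_iw_i=\lambda x_i&\text{if }z_i\ne0,\\
x_i=0,\quad |(A_cx)_i|\le w_i&\text{if }z_i=0.
\end{cases}\tag{1}
$$

Suppose that (1) holds, and let $J$ be the support of $z$. On $J\times J$ take the entries of $A_c+t\operatorname{diag}(z)A_\Delta\operatorname{diag}(z)$. For $i\notin J$, the last inequality lets us choose admissible entries $a_{ij}=a_{ji}$, $j\in J$, with $\sum_j a_{ij}x_j=0$. Any symmetric admissible completion satisfies $Ax=\lambda x$.

Conversely, let $\lambda\in\Lambda(\mathbf A^S)$. If $\lambda$ is an eigenvalue of $A_c$, take $t=0$. Otherwise, let $\Lambda_t$ be the set of all eigenvalues for the radius $tA_\Delta$, and let $t^*\in(0,1]$ be the least $t\ge0$ with $\lambda\in\Lambda_t$. For $t<t^*$ let $\lambda_t$ be a point of $\Lambda_t$ nearest to $\lambda$. Then $\lambda_t\to\lambda$ as $t\to t^*$.

We now use the argument of [12, Theorem 1]. Suppose that $\lambda_t<\lambda$. Take a matrix attaining $\lambda_t$, an eigenvector $x$, and $z:=\operatorname{sgn}(x)$, scaled so that $z^Tx=1$. On the support of $x$ this matrix agrees with $A_c+t\operatorname{diag}(z)A_\Delta\operatorname{diag}(z)$. Otherwise there would be an admissible direction $E$ with $x^TEx>0$, and a small step along $E$ would produce an eigenvalue between $\lambda_t$ and $\lambda$. So (1) holds for $\lambda_t$ and $t$. If $\lambda_t>\lambda$, it holds for $\lambda_t$ and $-t$. Passing to a convergent subsequence with constant $z$ proves the claim.

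For fixed $z$ and $t$, system (1) describes a polytope by $O(n)$ linear constraints. If it is nonempty, it has a vertex determined by $n$ of them. Once $z$ and these constraints are chosen, Cramer's rule turns (1) into polynomial conditions of degree $O(n)$ in the single unknown $t$. These can be decided in polynomial time. The choice takes $O(n)$ bits, so membership is in NP and is decidable in time $2^{O(n)}L^{O(1)}$.

Finally, by [12, Theorem 1], the boundary points of $\Lambda(\mathbf A^S)$ are among the eigenvalues of $O(3^n)$ explicit rational matrices. We sort these numbers and test one rational point between each two consecutive ones. The set $\Lambda(\mathbf A^S)$ is the union of the accepted closed intervals and the spectrum of $A_c$, which contains all its isolated points. ∎

**Remark.** Without the symmetry constraint, real eigenpairs are described by $|A_cx-\lambda x|\le A_\Delta|x|$ [19]. In each orthant this is a linear system with one parameter. By the argument above, the existence of a real eigenvector with a zero entry is then in NP and is decidable in time $2^{O(n)}L^{O(1)}$. The additional difficulty in Theorem 1 is therefore caused by symmetry.

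## 5 Lower bounds

We first encode QUAD and SUBSET SUM in the sign of a function $c^TA^{-1}b-\gamma$. Then we make this function, up to a positive factor, an entry of an eigenvector. The difficulty in the second step is that the eigenvalue moves with $A$, so the encoding must also control the derivative with respect to the eigenvalue.

All parameters below are rational and are fixed one after another. The symbol $O(\cdot)$ in an estimate hides a constant of polynomial bit size, computable from the data fixed earlier. It does not depend on the member of the interval matrix or on the parameter being chosen. Thus "small enough" and "large enough" can always be achieved with polynomially many bits.

### 5.1 Frames and tests

A *frame* of order $m$ consists of a symmetric matrix $B$ with $\|B-I\|\le\frac14$, vectors $b_0,c_0$, and a positive diagonal matrix $D$, all rational. With $M:=D^{-2}$, we require:

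**(F1)** $c_0^TB^{-1}b_0=0$, and $B^{-1}b_0$ has no zero entry.

**(F2)** If $Bv=\mu Mv$ for some $\mu$ and $c_0^Tv=0$, then $v=0$.

A *test of accuracy* $\rho\le\frac14$ over this frame consists of $\mathbf A^S$, vectors $b,c$ and numbers $\gamma,\ell,C$, all rational, such that
$$\|A-B\|,\ \|b-b_0\|,\ \|c-c_0\|,\ |\gamma|\ \le\ \rho\qquad\text{for all }A\in\mathbf A^S.$$
In particular $\|A^{-1}\|\le2$. Put
$$F(A):=c^TA^{-1}b-\gamma,\qquad F_1(A):=c^TA^{-1}MA^{-1}b-\ell.$$
The test is *mixed* if $F$ takes both positive and negative values on $\mathbf A^S$. It is *positive* if $F>0$ and $F_1^2\le CF$ on $\mathbf A^S$.

An *encoding* of a decision problem is a polynomial-time procedure with two stages. From an instance it computes a frame. From the instance and any rational $\rho\in(0,\frac14]$ it then computes a test of accuracy $\rho$ over that frame. The test must be mixed for yes-instances and positive for no-instances.

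Both encodings use the following identity.

**Lemma 2.** *Let $A_0$ and $S$ be symmetric, $x=A_0^{-1}b_0$ and $y=A_0^{-1}c_0$. For a matrix $W$, vectors $f,f'$ and a number $\varepsilon$, put*
$$A=A_0-\varepsilon W^TSW,\quad b=b_0-\varepsilon W^TSf,\quad c=c_0-\varepsilon W^TSf',\quad \gamma=-\varepsilon f'^TSf.$$
*Then*
$$b-Ax=\varepsilon W^TS(Wx-f),\qquad c-Ay=\varepsilon W^TS(Wy-f'),\tag{2}$$
*and, if $A$ is nonsingular,*
$$c^TA^{-1}b-\gamma=c_0^Tx+\varepsilon\,(Wy-f')^T\big(S+\varepsilon SWA^{-1}W^TS\big)(Wx-f).\tag{3}$$

*Proof.* Equations (2) follow by substitution. We have
$$c^TA^{-1}b=c^Tx+b^Ty-y^TAx+(c-Ay)^TA^{-1}(b-Ax).$$
The first three terms sum to $\gamma+c_0^Tx+\varepsilon(Wy-f')^TS(Wx-f)$. Now apply (2) to the last term. ∎

### 5.2 Encoding quadratic equations

Put
$$h(u):=\frac{u}{1+u},\qquad g(u):=u-h(u)=\frac{u^2}{1+u}.$$
A real variable $u$ will be represented by a block of order four. Its essential property is that both $u$ and $h(u)$ can be read from the solutions for two right-hand sides, using the same affine functions.

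Fix an integer $\kappa\ge8$, and put $\tau:=2\kappa/(\kappa^2+1)$ and $\omega:=(\kappa^2-1)/(\kappa^2+1)$. Then
$$\tau<\tfrac14,\qquad\tau\kappa=1+\omega,\qquad\tau/\kappa=1-\omega,\qquad\tau^2+\omega^2=1.$$
Define
$$
G(p,q):=\begin{pmatrix}1&p&\tau&0\\p&1&0&\tau\\\tau&0&1&q\\0&\tau&q&1\end{pmatrix},\qquad
\hat b:=\begin{pmatrix}2\\1\\2\kappa\\\kappa\end{pmatrix},\qquad
\hat c:=\begin{pmatrix}-2\\1\\-2/\kappa\\1/\kappa\end{pmatrix},
$$
and $\hat M:=\operatorname{diag}(1,25,49,25)$.

**Lemma 3.** *Let $|p|,|q|\le\frac1{10}$, $G=G(p,q)$, $x=G^{-1}\hat b$ and $y=G^{-1}\hat c$.*

*(i) We have $\hat c^Tx=3(p+q)^2/\det G\ge3(p+q)^2$.*

*(ii) There are rational vectors $w,w'$ such that, whenever $q=-p$ and $u=2p/(\omega-p)$,*
$$w^Tx=w^Ty=2+u,\qquad w'^Tx=w'^Ty=2-h(u),\qquad x^T\hat My=\frac{75}{2\omega^2}\big(4+g(u)\big).$$

*(iii) For every $N\ge 0$, the following data define a frame:*
$$B=\bigoplus_{k=0}^NG(0,0),\quad b_0=(\hat b,\dots,\hat b),\quad c_0=(\hat c,\dots,\hat c),\quad M=\bigoplus_{k=0}^N100^{-k}\hat M.$$

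*Proof.* For $v\in\mathbb R^4$ let $v^\pm:=(v_1\pm v_2,\ v_3\pm v_4)$. Then $(Gv)^\pm=G^\pm v^\pm$, where
$$G^\pm:=\begin{pmatrix}1\pm p&\tau\\\tau&1\pm q\end{pmatrix},\qquad\det G^\pm=\omega^2+pq\pm(p+q).$$
Moreover,
$$\hat b^+=3(1,\kappa),\quad\hat b^-=(1,\kappa),\quad\hat c^+=-(1,1/\kappa),\quad\hat c^-=-3(1,1/\kappa).$$

(i) We have $(1,1/\kappa)^T\operatorname{adj}(G^\pm)\,(1,\kappa)=\pm(p+q)$. Hence
$$\hat c^Tx=\tfrac12\big(\hat c^{+T}x^++\hat c^{-T}x^-\big)=\frac32\Big(\frac{p+q}{\det G^-}-\frac{p+q}{\det G^+}\Big)=\frac{3(p+q)^2}{\det G}.$$
The matrix $G$ is positive definite with unit diagonal, so $0<\det G\le1$.

(ii) Let $q=-p$, $P:=1/(\omega-p)$ and $Q:=1/(\omega+p)$. Multiplication by $G^\pm$ verifies that
$$x^+=3P(-1,\kappa),\quad x^-=Q(-1,\kappa),\quad y^+=Q(-1,1/\kappa),\quad y^-=3P(-1,1/\kappa).\tag{4}$$
Thus $x=Pv_1+Qv_2$ and $y=Pv_3+Qv_4$ for fixed rational vectors $v_1,\dots,v_4$. These are linearly independent, because $(-1,\kappa)$ and $(-1,1/\kappa)$ are. So one linear functional takes the value $2\omega P=2+u$ on both $x$ and $y$. Another takes the value $2\omega Q=2-h(u)$ on both.

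By (4), $x_3y_3=x_1y_1$, $x_4y_4=x_2y_2$ and $x_1y_1+x_2y_2=3PQ$. Therefore $x^T\hat My=150PQ$. It remains to note that
$$PQ=\frac{P+Q}{2\omega}=\frac{4+g(u)}{4\omega^2}.$$

(iii) The matrix $D=M^{-1/2}$ is rational, and $\|B-I\|=\tau$. For $p=q=0$ we have $x=\omega^{-1}(-2,-1,2\kappa,\kappa)$. Together with (i), this gives (F1).

The pencil $G(0,0)-\mu\hat M$ splits on the index sets $\{1,3\}$ and $\{2,4\}$. The two determinants are $\omega^2-50\mu+49\mu^2$ and $\omega^2-50\mu+625\mu^2$, which have no common root. All their roots lie in $[\frac3{196},\frac54]$, and the ratio of these endpoints is below $100$. So different blocks of $B-\mu M$ have no common eigenvalue either.

Every eigenvector of the pencil is therefore supported on one such pair of indices. If it were orthogonal to $c_0$, it would be proportional to $(-1,\kappa)$ there. But $B$ maps this vector to $\omega(1,\kappa)$, while $M$ maps it to a vector with entries of opposite signs. This proves (F2). ∎

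An *$h$-form* in $u=(u_0,\dots,u_N)$ is an affine function of the numbers $u_k$ and $h(u_k)$ with rational coefficients. The next lemma adapts two standard devices. One is arithmetic built from addition and a single curved constraint [1, 17]. The other is repeated squaring to produce a very small number [25].

**Lemma 4.** *From an instance of QUAD one can compute in polynomial time a number $N$ with the following property. For any rational $\sigma\in(0,\frac1{10}]$, one can compute in polynomial time a vector $r(u)$ of $h$-forms and a rational $\theta>0$ such that, with $U:=[-\sigma,\sigma]^{N+1}$:*

*(i) One component of $r$ is $\sum_{k=0}^N100^{-k}g(u_k)-g(\sigma)$. In particular, $r(0)\ne0$.*

*(ii) For a yes-instance, there is $u\in U$ with $r(u)=0$ and $u_N\ne0$.*

*(iii) For a no-instance, $\|r(u)\|^2>2\theta u_N^2$ for all $u\in U$.*

*Proof.* To express $v'=v^2$, we use two auxiliary variables $a_1,a_2$ and the three forms
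$$a_1+v,\qquad 2a_2+h(v)+h(a_1),\qquad v'-h(a_2).$$
They vanish exactly when $a_1=-v$, $a_2=v^2/(1-v^2)$ and $v'=v^2$. The function $h$ is $2$-Lipschitz on $[-\frac1{10},\frac1{10}]$. So if the three forms have modulus at most $e$ at a point of $U$, then $|v'-v^2|\le4e$.

Let $\psi_i(z)$ be the given quadratic forms, in at least two variables. By (R3) applied to $\sum_i\psi_i^2$, we can compute a polynomially bounded integer $J\ge2$ such that, for a no-instance,
$$\max_i|\psi_i(z)|\ge2^{-2^{J-1}}\|z\|^2\qquad\text{for all }z.\tag{5}$$

Put $\delta:=\sigma/2$. Introduce variables for all $z_i$, all sums $z_i+z_j$ with $i<j$, and the squares of these, together with the forms defining them. The equations $\psi_i(z)=0$ and $\|z\|^2=\delta^2$ are linear in the squares, and we add them as forms. Next, introduce $t_0,\dots,t_J$ with forms expressing $t_0=\delta$ and $t_{i+1}=t_i^2$.

Number all these variables $u_1,\dots,u_N$, with $u_N=t_J$. Finally, add the variable $u_0$ and the form in (i). The number $N$ does not depend on $\sigma$.

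For (ii), take a common zero with $\|z\|=\delta$. It determines $u_1,\dots,u_N\in[-\sigma,\sigma]$, and $u_N=\delta^{2^J}\neq0$. Since
$$0\le\sum_{k\ge1}100^{-k}g(u_k)\le g(-\sigma)/99<g(\sigma),$$
some $u_0\in[0,\sigma]$ makes the form in (i) vanish.

For (iii), let $u\in U$ and $e:=\|r(u)\|$. Then $|\psi_i(z)|=O(e)$ and $\delta^2\le\|z\|^2+O(e)$. By (5),
$$\delta^{2^J}\le2^{-2^{J-1}}\delta^2=O(e),$$
and in particular $e>0$. Furthermore,
$$|t_{i+1}-\delta^{2^{i+1}}|\le4e+\tfrac15|t_i-\delta^{2^i}|,$$
so $|u_N-\delta^{2^J}|\le5e$ by induction. Hence $|u_N|=O(e)$, and the constant in this estimate determines $\theta$. ∎

**Proposition 2.** *For each fixed integer $\kappa\ge8$, QUAD has an encoding with $\|B-I\|=\tau$.*

*Proof.* Take $N$ from Lemma 4 and the frame from Lemma 3(iii). Given $\rho$, apply Lemma 4 with $\sigma:=\min\{\frac1{10},\frac\rho2\}$.

Let $p_k=\omega u_k/(2+u_k)$, where $u_k\in[-\sigma,\sigma]$. Then $p_k$ ranges over a rational subinterval of $[-\sigma,\sigma]$, and $u_k=2p_k/(\omega-p_k)$. Let $-q_k$ range independently over the same interval. Put
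$$A_0:=\bigoplus_kG(p_k,q_k),\quad s:=(p_k+q_k)_k,\quad x:=A_0^{-1}b_0,\quad y:=A_0^{-1}c_0,$$
and $\tilde r:=(r(u),u_N)$.

By Lemma 3(ii), there are a rational matrix $W$ and a rational vector $f$ such that $Wx-f=Wy-f=\tilde r$ whenever $s=0$. In general, both vectors equal $\tilde r+O(\|s\|)$.

Apply Lemma 2 with $f'=f$ and $S:=I\oplus(-\theta)$. The matrix $\varepsilon W^TSW$ is constant, so the resulting matrices $A$ form a symmetric interval matrix. For $\varepsilon>0$ small enough, the accuracy is $\rho$. By (3),
$$F(A)=c_0^Tx+\varepsilon\big(\tilde r+O(\|s\|)\big)^T\big(S+O(\varepsilon)\big)\big(\tilde r+O(\|s\|)\big).\tag{6}$$
By Lemma 3(i), $c_0^Tx\ge3\|s\|^2$, and $c_0^Tx=0$ when $s=0$.

*Yes-instances.* Take $s=0$. At the point of Lemma 4(ii),
$$F=\varepsilon\big(-\theta+O(\varepsilon)\big)u_N^2<0.$$
At $u=0$ we get $F=\varepsilon(1+O(\varepsilon))\|r(0)\|^2>0$. So the test is mixed.

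*No-instances.* By Lemma 4(iii), $\tilde r^TS\tilde r\ge\frac12\|r\|^2>0$ and $\|\tilde r\|=O(\|r\|)$. Hence (6) gives
$$F\ge3\|s\|^2+\tfrac\varepsilon2\|r\|^2-O\big(\varepsilon\|r\|\|s\|+\varepsilon\|s\|^2+\varepsilon^2\|r\|^2\big).$$
The first error term is at most $\|s\|^2+O(\varepsilon^2\|r\|^2)$. So, for $\varepsilon$ small enough,
$$F\ge\|s\|^2+\tfrac\varepsilon4\|r\|^2,\tag{7}$$
and the right-hand side is positive.

By (2), the vectors $A^{-1}b-x$ and $A^{-1}c-y$ are $O(\|r\|+\|s\|)$. Lemma 3(ii) then yields
$$c^TA^{-1}MA^{-1}b=\frac{75}{2\omega^2}\sum_{k=0}^N100^{-k}\big(4+g(u_k)\big)+O(\|r\|+\|s\|).$$
Put $\ell:=\frac{75}{2\omega^2}\big(g(\sigma)+4\sum_k100^{-k}\big)$. By Lemma 4(i), $F_1=O(\|r\|+\|s\|)$. Together with (7), this gives $F_1^2\le CF$ for some $C=O(1/\varepsilon)$. So the test is positive. ∎

### 5.3 Encoding subset sums

For the time bound, each block must carry about $\log n$ bits. We achieve this by comparing one variable with many thresholds, each comparison using a single uncertain entry. The grouping of items into lists is the usual device in lower bounds for $k$-SUM; cf. [20].

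**Proposition 3.** *SUBSET SUM with $N$ items has an encoding with $B=I$ whose order $m$ satisfies $m\log m=O(N)$.*

*Proof.* Let $a_1,\dots,a_N$ be the items and $a_0$ the target, all nonnegative integers. Let $k\ge2$ be least with $k\lfloor\log_2k\rfloor\ge N$. Split the items into $k$ groups of at most $\lfloor\log_2k\rfloor$ items. List the subset sums of group $i$ as $a_{i1},\dots,a_{ik}$, with repetitions if needed. For $k<i\le2k$ put $a_{ij}:=0$. Define
$$\xi:=\frac1{10(1+a_0+\dots+a_N)},\qquad t_{ij}:=3j+\xi a_{ij},\qquad t:=3k(k+1)+\xi a_0.$$

For any indices $j_1,\dots,j_{2k}$, the number
$$\sum_it_{ij_i}-t=3\Big(\sum_ij_i-k(k+1)\Big)+\xi\Big(\sum_ia_{ij_i}-a_0\Big)$$
is an integer multiple of $\xi$. It vanishes only if both brackets do. The first bracket can always be made zero by taking $j_{k+i}=k+1-j_i$. So the number vanishes for some indices exactly when we have a yes-instance.

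*A piecewise quadratic function.* Define $\phi_i$ on $[2,3k+1]$ as follows. On $[3j-1,3j+1]$ let $\phi_i(w)=(w-t_{ij})^2$. On each gap $[3j+1,3j+2]$, $j<k$, let $\phi_i$ be the monic quadratic that makes it continuous.

The values at the ends of a gap lie in $[0.81,1.21]$. Hence $\phi_i>\frac12$ and $|\phi_i'|\le1.4$ on the gap. The derivative from outside is at least $1.8$ at the left end and at most $-2$ at the right end. So $\phi_i'$ jumps downwards at each of the $2k-2$ gap ends $\zeta_l$, which do not depend on $i$. It follows that $\phi_i$ is a quadratic polynomial minus $\sum_ld_{il}|w-\zeta_l|$, with rational $d_{il}>0$.

Let $\theta:=\xi^2/(4k+2)$. For $w\in[2,3k+1]^{2k}$ and $\bar w:=(1,w)$, put
$$\Phi(w):=\sum_i\phi_i(w_i)+\Big(\sum_iw_i-t\Big)^2-\theta=\bar w^TS\bar w-\sum_{i,l}d_{il}|w_i-\zeta_l|,$$
where the second equality defines a rational symmetric matrix $S$.

If some $w_i$ lies in a gap, then $\Phi(w)\ge\theta$. For a yes-instance, $\Phi$ also attains the value $-\theta$. For a no-instance, $\Phi\ge\theta$ everywhere, because the Cauchy–Schwarz inequality gives
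$$\sum_i(w_i-t_{ij_i})^2+\Big(t-\sum_iw_i\Big)^2\ge\frac{\xi^2}{2k+1}=2\theta.$$

*The matrix.* Let $A_0$ be the direct sum of $4k-2$ blocks $\left(\begin{smallmatrix}1&p\\p&1\end{smallmatrix}\right)$. There are $2k$ variable blocks with $p=\delta w_i$ and $2k-2$ fixed blocks with $p=\delta\zeta_l$, where $\delta>0$ is small. On each block let $b_0$ be $(1,1)$ and $c_0$ be $(-1,1)$. With $B=I$, $m=8k-4$ and $D=\operatorname{diag}(1,\dots,m)$, this is a frame.

The blocks of $x=A_0^{-1}b_0$ and $y=A_0^{-1}c_0$ are $(1,1)/(1+p)$ and $(-1,1)/(1-p)$. In particular $c_0^Tx=0$ identically.

Let $W$ have a zero first row, followed by one row for each variable block, which selects minus the first coordinate of that block. Put $f:=(-\delta,-1,\dots,-1)$ and $f':=(-\delta,1,\dots,1)$. Then both $Wx-f$ and $Wy-f'$ equal $\delta\bar w+O(\delta^2)$. Lemma 2 with $\varepsilon=\delta^3$ gives a matrix $A_1$ and $b,c,\gamma$ such that
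$$F(A_1)=\delta^5\,\bar w^TS\bar w+O(\delta^6).$$

Now let $A:=A_1+E$ with $E$ symmetric. The entry of $E$ joining the first index of variable block $i$ to the second index of fixed block $l$ is $\frac12\delta^4d_{il}e_{il}$, where $e_{il}\in[-1,1]$. Apart from these entries and their mirror images, $E$ is zero. As $w$ and the $e_{il}$ vary, $A$ ranges over a symmetric interval matrix. For $\delta$ small enough, the accuracy is $\rho$.

We have
$$F(A)-F(A_1)=-c^TA_1^{-1}EA^{-1}b=-y^TEx+O(\delta^7).$$
With $p=\delta w_i$ and $p'=\delta\zeta_l$, the coefficient of the entry above in $y^TEx$ is
$$\frac1{(1+p)(1-p')}-\frac1{(1-p)(1+p')}=2\delta(\zeta_l-w_i)+O(\delta^3).$$
Therefore
$$\delta^{-5}F(A)=\bar w^TS\bar w-\sum_{i,l}d_{il}e_{il}(\zeta_l-w_i)+O(\delta).$$
The minimum of the main part over the $e_{il}$ is $\Phi(w)$. Choose $\delta$ so that the error is below $\theta/2$. For a yes-instance the test is then mixed. For a no-instance $F\ge\theta\delta^5/2$, so the test is positive with $\ell=0$ and $C=O(\delta^{-5})$. ∎

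### 5.4 From tests to eigenvectors

**Proposition 4.** *Suppose that a problem has an encoding. From an instance whose frame has order $m$, one can compute in polynomial time a symmetric interval matrix of order $n=m+4$ with the three properties listed in Theorem 1. It is sign invariant if and only if the instance is a no-instance.*

*Proof.* We choose parameters $a,\beta,\rho,K,\eta$, in this order. The test is computed as soon as $\rho$ is fixed. Put
$$H:=DAD\oplus\operatorname{diag}(a,2a),\qquad\tilde c:=(Dc,1,1),$$
$$\tilde b:=\big(Db,\ (K-\ell)a^2,\ -4Ka^2\big),\qquad\tilde\gamma:=\gamma-(K+\ell)a,$$
and
$$T:=\begin{pmatrix}H&\tilde c\\\tilde c^T&\beta\end{pmatrix},\qquad d:=(\tilde b,\tilde\gamma),\qquad Z:=\begin{pmatrix}T&\eta d\\\eta d^T&\alpha\end{pmatrix}.$$
As $A\in\mathbf A^S$ and $\alpha\in[-\eta,\eta]$ vary, $Z$ ranges over a symmetric interval matrix $\mathbf Z^S$. We can write $d=Kd_1+d_0$, where $d_1:=(0,\dots,0,a^2,-4a^2,-a)$ and $d_0$ does not depend on $K$.

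*Step 1: the unperturbed matrix.* Take an integer $a>\|DBD\|$. Let $H_0,\tilde c_0,T_0$ be the objects above for $A=B$ and $c=c_0$. By (F2) and the choice of $a$, no eigenvector of $H_0$ is orthogonal to $\tilde c_0$.

Consequently every eigenvector of $T_0$ has a nonzero last entry, and no eigenvalue $\mu$ of $T_0$ is an eigenvalue of $H_0$. Each such $\mu$ is simple, with eigenvector
$$v(\mu)=\big((\mu I-H_0)^{-1}\tilde c_0,\ 1\big),$$
and it satisfies $\beta=\mu-\tilde c_0^T(\mu I-H_0)^{-1}\tilde c_0$.

The residues of the vector function $(\mu I-H_0)^{-1}\tilde c_0$ form a basis of eigenvectors of $H_0$. So none of its $m+2$ entries vanishes identically, and each has at most $m+1$ zeros. Each zero excludes at most one value of $\beta$. Among any $(m+2)^2$ integers $\beta>\tilde c_0^TH_0^{-1}\tilde c_0$, there is thus one for which no eigenvector of $T_0$ has a zero entry. For this $\beta$, the matrix $T_0$ is positive definite, and its eigenvectors also satisfy
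$$d_1^Tv(\mu)=-\frac{a\mu^2}{(a-\mu)(2a-\mu)}\ne0.$$

To make this effective, let $\mu_i$ be the eigenvalues of $T_0$ and $v_i$ its orthonormal eigenvectors. For every vector $e$,
$$\big|\det[\,e\ \ T_0e\ \cdots\ T_0^{m+2}e\,]\big|=\prod_i|e^Tv_i|\prod_{i<j}|\mu_i-\mu_j|.\tag{8}$$
We find $\beta$ by evaluating (8) for the coordinate vectors. For these vectors and for $e=d_1$, the left-hand side is then a nonzero rational of polynomial size. Each factor on the right is at most exponentially large, so none is more than exponentially small. The same argument with $\det T_0$ applies to the $\mu_i$.

We can therefore compute a rational $\vartheta\in(0,1]$ that is a lower bound for:

- the eigenvalues $\mu_i$ and their mutual distances;
- the numbers $|d_1^Tv_i|$ and the moduli of all entries of the $v_i$;
- the moduli of the entries of $D^{-1}B^{-1}b_0$, which are nonzero by (F1).

*Step 2: all eigenvectors but the last.* We have $T=T_0+O(\rho)$. We use the standard perturbation bounds for simple eigenvalues and their eigenvectors. For $\rho$ small enough, the first two groups of bounds hold for every $T$, with $\vartheta/2$ in place of $\vartheta$.

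Take $K\ge|\ell|+1$ so large that $|d^Tv|\ge K\vartheta/2-\|d_0\|\ge1$ for every unit eigenvector $v$ of every $T$.

Since $Z=(T\oplus0)+O(\eta)$, the matrix $\mathbf Z^S$ is separated when $\rho$ and then $\eta$ are small enough. The smallest eigenvalue of $Z$ is $O(\eta)$. Every other eigenvalue $\mu$ has a unit eigenvector $(v',v'')$, where $v'=v+O(\eta)$ for a unit eigenvector $v$ of $T$. For $\eta$ small enough, $v'$ has no zero entry and $d^Tv'\ne0$. The last row of the eigenvalue equation reads $(\mu-\alpha)v''=\eta\,d^Tv'$. So $v''\ne0$ as well.

*Step 3: the last eigenvector.* Let $\lambda=O(\eta)$ be the smallest eigenvalue of $Z$. Put
$$\Sigma:=\beta-\lambda-\tilde c^T(H-\lambda I)^{-1}\tilde c,\qquad\Psi:=\tilde c^T(H-\lambda I)^{-1}\tilde b-\tilde\gamma.$$
Here $\Sigma>0$, because $T-\lambda I$ is positive definite. Solving the first $n-1$ eigenvalue equations shows that the eigenvector is
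$$\big(-\eta w,\ \eta\Psi/\Sigma,\ 1\big),\qquad w:=(H-\lambda I)^{-1}\big(\tilde b+\tilde c\,\Psi/\Sigma\big).\tag{9}$$
Substituting the definitions gives
$$\Psi=c^T(A-\lambda M)^{-1}b-\gamma-\frac{\ell a\lambda}{a-\lambda}+\frac{Ka\lambda^2}{(a-\lambda)(2a-\lambda)}.\tag{10}$$

Evaluate these expressions at $\lambda=0$. Then $\Sigma\ge\vartheta/2$, and $\Psi=F(A)=O(\rho)$ by (F1). Hence
$$w=\big(D^{-1}B^{-1}b_0,\ (K-\ell)a,\ -2Ka\big)+O(\rho),$$
where the constant depends only on the frame, $a$ and $\beta$. We may therefore include in the choice of $\rho$ that this error is below $\vartheta/2$. Passing from $0$ to the actual $\lambda$ changes $w$ by $O(\eta)$. So $w$ has no zero entry for $\eta$ small enough.

The only entry that can vanish is thus entry $n-1$ of (9), and it has the sign of $\Psi$.

*Step 4: the sign of $\Psi$.* Expanding (10) for small $\lambda$ gives
$$\Psi=F(A)+\lambda F_1(A)+O(\lambda^2)+\frac{Ka\lambda^2}{(a-\lambda)(2a-\lambda)},$$
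where the constant in $O(\lambda^2)$ does not depend on $K$. If the test is positive, then
$$|\lambda F_1|\le|\lambda|\sqrt{CF}\le\tfrac12F+\tfrac12C\lambda^2.$$
We include in the choice of $K$ that the last term of the expansion dominates the other quadratic terms. Then
$$\Psi\ge\tfrac12F(A),\tag{11}$$
so entry $n-1$ is positive throughout $\mathbf Z^S$.

On the other hand, for any $A\in\mathbf A^S$ the value $\alpha:=\eta^2d^TT^{-1}d$ lies in $[-\eta,\eta]$ when $\eta$ is small enough. For this $\alpha$, the matrix $Z$ is singular and positive semidefinite. Hence $\lambda=0$ and $\Psi=F(A)$. If the test is mixed, entry $n-1$ therefore takes both signs.

Finally, adding $I$ makes all members of $\mathbf Z^S$ positive definite. It changes neither the eigenvectors nor the separation. ∎

### 5.5 Completion of the proofs

*Proof of Theorem 1(b) and (c).* Sign invariance fails exactly when the system
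$$A\in\mathbf A^S,\quad Ax=\lambda x,\quad\|x\|^2=1,\quad x_1\cdots x_n=0$$
is solvable. So the problem is in $\forall\mathbb R$. Hardness follows from (R1) and Propositions 2 and 4.

By Propositions 3 and 4, SUBSET SUM with $N$ items reduces in polynomial time to the failure of sign invariance for a matrix of order $n$, where $n\log n=O(N)$. Now (c) follows from (R2). ∎

*Proof of Theorem 2(b).* A negative value of the entry is expressed by a polynomial system in $A$ and the last column of its inverse. So the problem is in $\forall\mathbb R$.

Take either encoding, with $\|B-I\|\le\nu/4$ and $\rho\le\nu/4$. In Proposition 2 this is achieved by a large $\kappa$. For $A\in\mathbf A^S$ put
$$Y:=\begin{pmatrix}A&\eta c&\eta b\\\eta c^T&1&\eta^2\gamma\\\eta b^T&\eta^2\gamma&1\end{pmatrix}.$$
These matrices form a symmetric interval matrix of order $n=m+2$. For $\eta>0$ small enough, $\|Y-I\|\le\nu$.

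The Schur complement of $A$ in $Y$ is a positive definite matrix of order two with off-diagonal entry $-\eta^2F(A)$. Hence $(Y^{-1})_{n-1,n}$ has the sign of $F(A)$. It is nonnegative for all $A$ exactly for no-instances. The two lower bounds follow from (R1) and (R2) as before. ∎

## 6 Examples

**Example 1.** The identities of Lemma 3 are algebraic, so they can be checked with small numbers outside the range used above. Take $\kappa=2$, so that $\tau=\frac45$ and $\omega=\frac35$. For $p=-q=\frac15$ we have $u=1$ and
$$x=\tfrac18(-35,-25,70,50),\qquad y=\tfrac1{16}(-70,50,35,-25).$$
Indeed, $Gx=(2,1,4,2)=\hat b$ and $Gy=(-2,1,-1,\frac12)=\hat c$. Moreover,
$$\hat c^Tx=0,\qquad x^T\hat My=\frac{1875}4=\frac{75}{2\omega^2}\big(4+g(1)\big).$$

**Example 2.** There is a rational symmetric interval matrix of order eight that is not sign invariant, although no rational member has an eigenvector with a zero entry. So, with no complexity assumption, sign invariance cannot be established by checking it at the vertices, or even at all rational members.

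Carry out the construction of Proposition 2 with one block, $S=1$ and the single form $\tilde r=r=g(u)-1/k^2$. Take $\ell=\frac{75}{2\omega^2}(4+1/k^2)$. For a large integer $k$, both roots
$$u=\frac{1\pm\sqrt{1+4k^2}}{2k^2}$$
of $r$ lie in $[-\sigma,\sigma]$, and they are irrational.

The estimates (7) and $F_1^2\le CF$ hold as before. Hence $F\ge0$, with equality exactly when $s=r=0$. The construction of Proposition 4 gives a matrix of order eight with three uncertain entries, up to symmetry. By (11), a zero entry requires $F(A)=0$, which forces $p$ to be irrational. By the choice of $\alpha$ in Step 4, a zero entry does occur for such $p$.

## 7 Conclusion and future directions

Sign invariance of a symmetric interval matrix is $\forall\mathbb R$-complete. Under ETH, its time complexity is $2^{\Theta(n\log n)}$ up to a polynomial factor. The same holds for checking exact bounds on the symmetric solution set. Membership in the set of all eigenvalues is in NP and needs only the exponent $O(n)$.

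Our hard instances use very narrow intervals and long rational numbers. It remains open how fast the eigenvector ranges can be approximated to a fixed fraction of their width. We also do not know whether the exponent $n\log n$ is necessary when each row contains only a bounded number of uncertain entries. The $\forall\mathbb R$-hard instances have at most one such entry per row, but the reduction from SUBSET SUM uses many.
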